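# Semifield Scale-Spaces: A Short Derivation from a Single Test Image

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bellaard, Sakata, Smets and Duits showed that the kernel of a scale-space over a one-dimensional semifield $R$ has Fourier transform $\exp_R(t\|\omega\|^\alpha)$, up to a scaling of time. Their proof first turns each axiom into an identity between kernels, and then moves these identities to the Fourier domain.

We give a simpler proof. We apply the axioms to one test image, take the transform at a frequency where that image does not vanish, and divide. No fundamental lemma of the calculus of variations, Fubini property or Lie theory is required, and the symmetries of the kernel follow from the final formula. For the linear, root, logarithmic and tropical semifields the argument does not use the strong continuity axiom.

## 1 Introduction

PDE-based convolutional networks [2] are assembled from solution operators of evolution equations such as diffusion, dilation and erosion. Each of these operators is linear over a suitable *semifield*: ordinary arithmetic for diffusion, and max-plus or min-plus arithmetic for the other two.

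To determine which other equations qualify, Bellaard, Sakata, Smets and Duits [1] formulate six axioms for a scale-space over a semifield $R$. Their main result [1, Theorem 1] is that the reduced kernel $k_t$ of such a scale-space satisfies

$$\hat k_t(\omega)=\exp_R(c\,t\,\|\omega\|^\alpha),$$

where $\alpha$ is the scaling power and the constant $c$ is a scaling of time.

In this article we reprove this result by making more use of the fact that a semifield allows division. To find the transform of a kernel at a given frequency, one does not need the response of the operator to all images. One image whose transform is nonzero there is enough.

### 1.1 Contributions

We prove the theorem for an arbitrary one-dimensional metric semifield and an arbitrary semifield Fourier transform (Theorem 1). The proof uses two short lemmas and no result of [1].

The proof in [1] relies on three regularity conventions besides its axioms. We state them in Section 4.2 and assume nothing further. Appendix A shows that they hold automatically in the five settings studied in [1].

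### 1.2 Short Outline

Section 2 discusses earlier work. Sections 3 and 4 recall the definitions and axioms. Section 5 contains the whole proof, and Section 6 compares it with the original.

## 2 Background

**Linear Scale-Spaces.** The axiomatic approach goes back to Iijima; see [3]. Florack et al. [4] and Pauwels et al. [5] combine scale invariance and the semigroup law into Cauchy's functional equation in the Fourier domain; see also Duits et al. [6]. Both [1] and the present proof end with this equation.

**Morphological and Semifield Scale-Spaces.** Schmidt and Weickert [7] relate linear and morphological scale-spaces through their transforms. The common semifield framework and the theorem are due to [1], which is the closest earlier work and contains the only other proof we know in this generality. The limit in Lemma 1 below is adapted from [1, Lemma 8].

**Multipliers.** Recovering the symbol of an operator $T$ as a quotient $\widehat{Tf}/\hat f$ is a standard device for commutative Banach algebras; see Wang [8]. Our observation is that it needs no subtraction, so that it can replace the kernel identities of [1].

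**Functional Equations.** The last step of Lemma 2 is the classical fact, going back to Darboux [9], that an additive function bounded on one side on an interval is linear. The first step is an elementary piece of the structure theory of semirings on the line, for which see Pearson [10]. We prove both.

## 3 Semifield Theory

This section recalls those parts of the definitions in [1, Section 3] that we use.

**Definition 1 (One-Dimensional Metric Semifield).** A *semifield* $(R,\mathbf 0,\mathbf 1,\oplus,\otimes)$ is a commutative semiring whose nonzero elements form a group $R^\times$ under $\otimes$. A *metric semifield* carries a metric $\rho$ which satisfies, in particular,

$$\rho(a\otimes b,\,a\otimes b')=|a|\,\rho(b,b'),\qquad\text{where } |a|:=\rho(a,\mathbf 0).$$

It is *one-dimensional* if every point has a neighbourhood homeomorphic to a nondegenerate real interval.

Thus multiplication by a fixed element is continuous, $|a\otimes b|=|a||b|$, and $|\mathbf 1|=1$. We allow $\mathbf 0$ to be an endpoint of its interval, as it is in the tropical case.

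**Definition 2 (Semifield Exponentiation).** The *exponentiation* is a continuous homomorphism $\exp_R:(\mathbb R,+)\to R^\times$ with $\exp_R(\tau)\to\mathbf 0$ as $\tau\to\infty$.

For $v\in\mathbb R^2$, an orthogonal matrix $Q$ and $r>0$, functions $f:\mathbb R^2\to R$ are transformed by

$$(\mathcal T_vf)(x)=f(x-v),\qquad(\mathcal R_Qf)(x)=f(Q^{-1}x),\qquad(\mathcal S_rf)(x)=f(x/r).$$

The *images* form a space $\mathcal H$ of such functions, preserved by these operators. It carries a pseudometric, and images at distance zero are identified.

Of the semifield integral $\oint$ we need only that $\oint\mathbf 0=\mathbf 0$ and that it is invariant under the substitutions $y\mapsto v\pm y$. The *convolution* is

$$(a\circledast b)(z)=\oint_y a(z-y)\otimes b(y),$$

and the substitution $y\mapsto z-y$ shows that it is commutative.

**Definition 3 (Semifield Fourier Transform).** A *Fourier transform* is an injective map $\mathcal F:a\mapsto\hat a$ from a set $\mathcal D$ of integrable functions to functions $\mathbb R^2\to R$, with $\mathcal F\mathbf 0=\mathbf 0$ and the following properties.

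- **Convolution.** If $a$, $b$ and $a\circledast b$ belong to $\mathcal D$, then
$$\mathcal F(a\circledast b)=\hat a\otimes\hat b.\tag{1}$$
- **Equivariance.** The operators $\mathcal S_r$ and $\mathcal R_Q$ preserve $\mathcal D$, and there are constants $\chi(r)\in R^\times$ with
$$\mathcal F(\mathcal S_r\mathcal R_Qa)(\omega)=\chi(r)\otimes\hat a(rQ^{-1}\omega).\tag{2}$$

## 4 Semifield Scale-space

This section states the axioms of [1] and the conventions under which they are applied there.

### 4.1 Axioms

**Definition 4 (Semifield Scale-space).** A *semifield scale-space* is a family of operators $\Phi_t:\mathcal H\to\mathcal H$, $t\ge0$, with the following properties.

1. **Linearity and Integral Operator.** Each $\Phi_t$ is $R$-linear. For $t>0$ it has a continuous kernel $\kappa_t$,
$$(\Phi_tf)(x)=\oint_y\kappa_t(x,y)\otimes f(y),$$
whose centred rows $k_t^x(y):=\kappa_t(x,x-y)$ belong to $\mathcal D$.
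2. **Semigroup.** $\Phi_s\Phi_t=\Phi_{s+t}$ and $\Phi_0=\mathrm{id}$.
3. **Strong Continuity.** For each $f\in\mathcal H$, the map $t\mapsto\Phi_tf$ is continuous on $(0,\infty)$.
4. **Scaling Equivariance.** There is an $\alpha>0$ with $\Phi_t\mathcal S_r=\mathcal S_r\Phi_{t/r^\alpha}$ for all $r$ and $t$.
5. **Translation Equivariance.** $\Phi_t\mathcal T_v=\mathcal T_v\Phi_t$.
6. **Rotoreflection Equivariance.** $\Phi_t\mathcal R_Q=\mathcal R_Q\Phi_t$.

The *reduced kernel* is $k_t(x):=\kappa_t(x,0)$. We call the scale-space *trivial* if $k_t^0\equiv\mathbf 0$ for all $t>0$. This case is also discarded in [1].

The domain condition in Axiom 1 is written in [1] as $\kappa_t(x,\cdot)\in\mathcal D$. The domains used there consist of even functions, so the row has to be centred for the examples to qualify. For a kernel of the form $k_t(x-y)$ the uncentred condition implies ours, by taking $x=0$ and reflecting.

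### 4.2 Conventions

We work under the following conventions, each of which is used in the proof in [1].

- **(C1)** Identities in $\mathcal H$ between kernels and outputs of the operators in Axioms 1–6 may be evaluated at points. See the proofs of [1, Lemmas 4–6 and 8].
- **(C2)** The kernels $k_t^0$ belong to $\mathcal H$, and at least one of the following holds:
  - (a) $\Phi_\varepsilon k_t^0\to k_t^0$ as $\varepsilon\downarrow0$, for each $t>0$;
  - (b) $\mathcal D$ is closed under convolution.

  The proof of [1, Lemma 8] uses the kernels as images and reads (a) as part of Axiom 3. We also allow (b), which can be checked without knowing $\Phi_t$.
- **(C3)** The transformed kernels $\hat k_t^x$ are continuous at $\omega=0$. See the last step in the proof of [1, Theorem 1].

*Remark 1.* Neither (C2) nor (C3) can simply be omitted. If $\mathcal H=\{\mathbf 0\}$, then Axioms 2–6 say nothing about the kernel. If the classical transform is redefined to be $0$ at $\omega=0$, then it is still a semifield Fourier transform, but the formula of the theorem fails at that point for the Gaussian.

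## 5 Consequences

In this section we prove the theorem. Lemma 1 allows us to apply (1), and Lemma 2 solves the scalar equation that results.

### 5.1 Kernels as Test Images

**Lemma 1 (Convolution Form).** *For all $s,t>0$, $x\in\mathbb R^2$ and $f\in\mathcal H$,*

$$\Phi_tf=k_t^x\circledast f\qquad\text{and}\qquad\Phi_sk_t^0\in\mathcal D.$$

*Proof.* Given $z\in\mathbb R^2$, put $v=x-z$. By Axioms 5 and 1,

$$(\Phi_tf)(z)=(\Phi_t\mathcal T_vf)(x)=\oint_y\kappa_t(x,y+v)\otimes f(y)=(k_t^x\circledast f)(z).$$

In particular $\Phi_sk_t^0=k_s^0\circledast k_t^0$, which lies in $\mathcal D$ under (C2b). Under (C2a), commutativity gives $\Phi_sk_t^0=\Phi_tk_s^0$ for all $s,t>0$, and so

$$\Phi_\varepsilon k_{s+t}^0=\Phi_s\Phi_tk_\varepsilon^0=\Phi_{s+\varepsilon}k_t^0.$$

Letting $\varepsilon\downarrow0$, with Axiom 3 on the right, gives $\Phi_sk_t^0=k_{s+t}^0\in\mathcal D$. ∎

### 5.2 The Scalar Equation

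**Lemma 2 (Cauchy's Equation).** *Let $g:(0,\infty)\to R$ satisfy $g(s+t)=g(s)\otimes g(t)$. Suppose that $g(u)\ne\mathbf 0$ for some $u$, and that $|g|$ is bounded on some interval $(0,\eta]$. Then $g(t)=\exp_R(bt)$ for a constant $b\in\mathbb R$.*

*Proof.* Each coset of the subgroup $\exp_R(\mathbb R)$ in $R^\times$ is a continuous curve $\tau\mapsto a\otimes\exp_R(\tau)$ that tends to $\mathbf 0$ without reaching it. Near $\mathbf 0$ the semifield is an interval. By the intermediate value theorem, the curve therefore covers all points close to $\mathbf 0$ on one side. Distinct cosets are disjoint, so there are at most two. Hence every nonzero square lies in $\exp_R(\mathbb R)$.

If $g$ vanished at one time, it would vanish at all later times, contradicting $g(nu)=g(u)^{\otimes n}\ne\mathbf 0$. So $g(t)=g(t/2)\otimes g(t/2)$ is a nonzero square, and we can write $g(t)=\exp_R(\ell(t))$. The homomorphism $\exp_R$ is injective, since otherwise it would be periodic and could not tend to $\mathbf 0$. Thus $\ell$ is additive. It is bounded below on $(0,\eta]$, because $|\exp_R(-\tau)|=1/|\exp_R(\tau)|\to\infty$ as $\tau\to\infty$.

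Put $b=\ell(\eta)/\eta$. The function $\psi(t)=\ell(t)-bt$ is additive and $\eta$-periodic, hence bounded below on $(0,\infty)$. From $\psi(nt)=n\psi(t)$ we get $\psi\ge0$. Finally, $\psi(t)+\psi(n\eta-t)=0$ for $n\eta>t$, so $\psi=0$. ∎

### 5.3 Explicit Form of the Reduced Kernel

**Theorem 1 (Explicit Form of the Reduced Kernel, [1]).** *Let $\Phi_t$ be a nontrivial scale-space in the sense of Section 4, with scaling power $\alpha$, over a one-dimensional metric semifield $R$. There is a constant $c\in\mathbb R$ such that, for all $t>0$ and $x,y,\omega\in\mathbb R^2$,*

$$\kappa_t(x,y)=k_t(x-y),\qquad\hat k_t(\omega)=\exp_R(c\,t\,\|\omega\|^\alpha),\qquad k_t=\mathcal F^{-1}\hat k_t.$$

*Proof.* Take as test image a kernel $f=k_u^0$ that is not identically $\mathbf 0$. By injectivity $\hat f\not\equiv\mathbf 0$, so by (C3) there is a frequency $\xi\ne0$ with $\hat f(\xi)\ne\mathbf 0$. Put $g(t):=\hat k_t^0(\xi)$. By Lemma 1 we have $\Phi_tf=k_t^0\circledast f\in\mathcal D$, and (1) gives

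$$\mathcal F(\Phi_tf)(\xi)=g(t)\otimes\hat f(\xi).\tag{3}$$

Axiom 2 says that $\Phi_{s+t}f=k_s^0\circledast\Phi_tf$. Transform this identity at $\xi$, use (3), and divide by $\hat f(\xi)$:

$$g(s+t)=g(s)\otimes g(t).\tag{4}$$

Now let $\omega\ne0$ and $x\in\mathbb R^2$. Put $r=\|\xi\|/\|\omega\|$, choose an orthogonal $Q$ with $rQ^{-1}\omega=\xi$, and write $U=\mathcal S_r\mathcal R_Q$. By Lemma 1 and Axioms 4 and 6,

$$k_t^x\circledast Uf=U\Phi_{t/r^\alpha}f.$$

Both factors on the left belong to $\mathcal D$, and so does the right side. Transforming at $\omega$ with (1), (2) and (3) gives

$$\hat k_t^x(\omega)\otimes\chi(r)\otimes\hat f(\xi)=\chi(r)\otimes g(t/r^\alpha)\otimes\hat f(\xi).$$

After division this reads

$$\hat k_t^x(\omega)=g\big(t\,\|\omega\|^\alpha/\|\xi\|^\alpha\big).\tag{5}$$

In particular $g(t)=\hat k_1^0(t^{1/\alpha}\xi)$, which is bounded for small $t$ by (C3). Also $g(u)=\hat f(\xi)\ne\mathbf 0$. By (4) and Lemma 2, $g(t)=\exp_R(bt)$. With $c=b/\|\xi\|^\alpha$, equation (5) becomes

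$$\hat k_t^x(\omega)=\exp_R(c\,t\,\|\omega\|^\alpha),$$

and (C3) extends this to $\omega=0$.

The right side does not depend on $x$. By injectivity, neither does $k_t^x$. Since $k_t^x(x)=\kappa_t(x,0)$, this common function is $k_t$. Hence $k_t$ has the stated transform, and $\kappa_t(x,y)=k_t^x(x-y)=k_t(x-y)$. ∎

*Remark 2.* The time scaling $c$ must be allowed either sign, in [1] as well as here. In the tropical max semifield $\exp_R(\tau)=-\tau$, while the dilation kernel has transform $t\|\omega\|^\alpha/\alpha$, so that $c=-1/\alpha$.

## 6 Conclusion

The form of a semifield scale-space kernel follows from two divisions, (4) and (5), and Cauchy's equation. The table shows what replaces each ingredient of the original proof.

| Ingredient of the proof in [1] | Present proof |
|---|---|
| Three kernel invariances (Lemmas 4–6), each using a semifield fundamental lemma of the calculus of variations, whose proof is sketched | Not needed; the invariances follow from the final formula |
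| Associativity of convolution, obtained from the Fubini property (Lemma 8) | Not needed |
| Transfer of three kernel identities to the Fourier domain (Lemma 9) | The divisions (4) and (5) |
| Continuity of $t\mapsto\hat k_t(\omega)$, stated without derivation | Not needed; boundedness near $t=0$ is read off from (5) |
| Uniqueness of $\exp_R$ up to scaling, from a Lie group structure | The elementary Lemma 2 |

## Appendix A The Semifields of Interest

This appendix is not part of the proof of Theorem 1. It checks the conventions in the five settings of [1], which are the following. In each, we count the constant function $\mathbf 0$ as a member of $\mathcal D$.

- **Linear.** Here $R=\mathbb R$, with the Lebesgue integral and $\mathcal H=\mathbb L^2(\mathbb R^2)$. The transform is the classical one, on the even, continuous, integrable functions with integrable transform.
- **Root and logarithmic.** These are copies of the nonnegative part of the linear setting, under $a\mapsto a^p$ and $a\mapsto e^{\mu a}$. The classical transform is in addition required to be nonnegative or positive, respectively.
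- **Tropical max and min.** In the max case $R=(\mathbb R\cup\{-\infty\},\max,+)$, $\rho(a,b)=|e^a-e^b|$ and $\oint=\sup$. Images are lower semicontinuous and bounded above, with distance $\sup|e^{f_1}-e^{f_2}|$. The transform is $\hat a(\omega)=\sup_x\,(a(x)-\omega\cdot x)$, on the even, continuous, concave functions that decay superlinearly. The min case is obtained by a change of sign.

**Proposition 1 (The Conventions Are Automatic).** *In these five settings, Axioms 1 and 5 imply (C1), (C2) with alternative (b), and (C3). Theorem 1 therefore holds there without any convention and without Axiom 3.*

*Proof.* Consider the linear case. Functions in $\mathcal D$ are integrable and, by Fourier inversion, bounded. They thus lie in $\mathbb L^2$, and their transforms are bounded and continuous. For $a,b\in\mathcal D$ the convolution is even, continuous and integrable, and its transform $\hat a\hat b$ is integrable. This gives (C2) and (C3).

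For (C1) it suffices to show that $\Phi_tf$ is continuous for $t>0$, since continuous functions that agree almost everywhere are equal. If $f$ has bounded support, this follows from the continuity of $\kappa_t$. For such $f$, Axiom 5 therefore holds pointwise, and the first computation in Lemma 1 gives $\Phi_tf=k_t^0\circledast f$ everywhere. At a fixed point, both sides are continuous functionals of $f\in\mathbb L^2$. By truncation the identity extends to all $f\in\mathcal H$, and a convolution of two $\mathbb L^2$ functions is continuous.

The same argument covers the root and logarithmic cases, because convolution preserves the additional sign conditions.

Consider the tropical max case. Images at distance zero are equal everywhere, which gives (C1). Functions in $\mathcal D$ are continuous and bounded above, so they are images. Their transforms are finite and convex, or identically $-\infty$, which gives (C3).

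For $a,b\in\mathcal D$, the function $(a\circledast b)(z)=\sup_y\,(a(z-y)+b(y))$ is even and concave. For each $M>0$ there is a $C$ with $a,b\le C-M\|\cdot\|$, so $a\circledast b\le2C-M\|\cdot\|$ and the decay is superlinear. Finally, $e^a$ is uniformly continuous and $e^b$ is bounded, so $e^{a\circledast b}$ is continuous. Hence $a\circledast b\in\mathcal D$. The min case follows by a change of sign.

Axiom 3 was used only under alternative (a) in Lemma 1, which proves the last claim. ∎

## References

[1] G. Bellaard, S. Sakata, B. M. N. Smets, R. Duits. PDE-CNNs: Axiomatic derivations and applications. arXiv:2403.15182 (2024).

[2] B. M. N. Smets, J. Portegies, E. J. Bekkers, R. Duits. PDE-based group equivariant convolutional neural networks. *J. Math. Imaging Vis.* 65 (2023), 209–239.

[3] J. Weickert, S. Ishikawa, A. Imiya. Linear scale-space has first been proposed in Japan. *J. Math. Imaging Vis.* 10 (1999), 237–252.

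[4] L. M. J. Florack, B. M. ter Haar Romeny, J. J. Koenderink, M. A. Viergever. Scale and the differential structure of images. *Image Vis. Comput.* 10 (1992), 376–388.

[5] E. J. Pauwels, L. J. Van Gool, P. Fiddelaers, T. Moons. An extended class of scale-invariant and recursive scale space filters. *IEEE Trans. Pattern Anal. Mach. Intell.* 17 (1995), 691–701.

[6] R. Duits, L. Florack, J. de Graaf, B. ter Haar Romeny. On the axioms of scale space theory. *J. Math. Imaging Vis.* 20 (2004), 267–298.

[7] M. Schmidt, J. Weickert. Morphological counterparts of linear shift-invariant scale-spaces. *J. Math. Imaging Vis.* 56 (2016), 352–366.

[8] J.-K. Wang. Multipliers of commutative Banach algebras. *Pacific J. Math.* 11 (1961), 1131–1149.

[9] G. Darboux. Sur le théorème fondamental de la géométrie projective. *Math. Ann.* 17 (1880), 55–61.

[10] K. R. Pearson. Certain topological semirings in $R_1$. *J. Austral. Math. Soc.* 8 (1968), 171–182.
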